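\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{parskip}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\rA}{\mathrm{A}}
\newcommand{\rB}{\mathrm{B}}
\DeclareMathOperator{\dist}{dist}

\title{Cluster expansion as a convergent surrogate for relaxed monolayer alloys}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we prove that an on-lattice cluster expansion can replace an off-lattice potential in a free-standing monolayer alloy, with relaxation and vibrations included. For any finite-range, rotation-invariant bonded potential with bounded bond stretching, we construct a tensor cluster expansion (TCE) of range $O(R)$ that gives the equilibrium free energy per cell of every chemical configuration, in arbitrarily large supercells, to within $O((\log R)^{-1/14})$. We assume neither a small size mismatch nor a harmonic potential. The corresponding statement for size-mismatched bulk alloys is false at every range and body order. The difference is that a sheet can remove long-range strain by pleating. For reflection-invariant potentials at zero temperature, the error is $O(R^{-1/2})$, and this exponent is optimal. We also prove a two-sided bound for gently rippled, non-self-intersecting sheets, which applies directly to multi-ACE (MACE) potentials.
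\end{abstract}

\section{Introduction}

The cluster expansion \cite{sdg} writes the energy of an alloy as a linear combination of cluster counts on a fixed lattice. Real atoms do not sit on that lattice, so the expansion is usually fitted to relaxed energies. It is then used in Monte Carlo simulations of cells much larger than those it was trained on. This is a standard route to the phase diagrams of transition metal dichalcogenide (TMD) monolayers \cite{linderalv}.

Recently, Jeffries, Martinez and Zarkadoula \cite{jmz} showed that, on a fixed lattice, the counts of the tensor cluster expansion (TCE) lie in the span of multi-ACE (MACE) features \cite{mace}. They used TCE as a cheap surrogate for MACE when selecting training data for TMD monolayers, and fitted it to relaxed energies to sample chemical order. They also proposed pairing the two models to compute alloy thermodynamics. These uses call for a converse of their inclusion, with the atoms released from the lattice. Do local cluster counts determine the free energy that an off-lattice potential assigns to a chemical configuration?

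In the bulk they do not. Laks, Ferreira, Froyen and Zunger \cite{laks} observed that a coherent long-period superlattice keeps a finite strain energy per atom, which no finite-range expansion can reproduce. This led to mixed-space and strain-dependent expansions \cite{laks,behara}. Nguyen et al.\ \cite{nguyen} tested over one hundred Hamiltonians, found that fits deteriorate as relaxation grows, and noted the absence of rigorous conditions for the breakdown. We know of no earlier theorem giving convergence, uniformly over configurations, for a relaxed alloy with long-range elastic interactions.

A monolayer, however, can leave its plane. Misfit-induced ripples are seen in TMD heterostructures, in both experiment \cite{xie} and simulation \cite{jiang}. Mathematically, the use of corrugations to absorb excess length goes back to Nash and Kuiper \cite{nash}. Pipkin \cite{pipkin} and Le Dret and Raoult \cite{ldr} showed that relaxed continuum membranes do not resist compression, and Conti and Maggi \cite{cm} bounded the cost of confining a homogeneous sheet by folding it. Membrane and plate limits have also been derived for heterogeneous continua \cite{bf} and for atomistic films \cite{schmidt,bs}. These works concern a given material and its continuum limit. A cluster expansion needs one estimate for all arrangements of the species, including those whose relaxed shapes are curved or rough on every length scale.

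In this work, we prove such an estimate. We show that TCE converges uniformly to the relaxed energy, and to the full anharmonic free energy, of a free-standing monolayer. We then determine the optimal rate for reflection-invariant potentials. Lastly, we prove a nonlinear version of the obstruction of Laks et al., which shows that the freedom to leave the plane is essential.

\section{Theory}

A monolayer is a discrete set of sites $\cS\subset\R^2\times[-h,h]$ whose translation symmetries form a horizontal lattice $\cL=\Z a_1+\Z a_2$. Several atomic planes are allowed, as in a TMD. We write $\bar x$ for the horizontal projection of $x$. A configuration $\sigma$ assigns one of finitely many species to each site. It is $n$-periodic if it is invariant under $n\cL$.

A cluster of $m$ sites has a topological label $\ell=(\ell_{rs})_{r<s}$ listing its pair distances. The TCE count of an $n$-periodic configuration is
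\begin{equation}
N^\ell_{\boldsymbol\alpha}(\sigma)=\#\bigl\{(x_1,\dots,x_m)\in\cS^m/n\cL \;:\; |x_r-x_s|=\ell_{rs},\ \sigma(x_r)=\alpha_r\bigr\}.
\end{equation}
These are the counts before symmetrization over vertices, as in the appendix of Ref.~\cite{jmz}. A TCE Hamiltonian, per unit cell, is a finite sum
\begin{equation}
H(\sigma)=\frac1{n^2}\sum_{\ell,\boldsymbol\alpha}\varepsilon^\ell_{\boldsymbol\alpha}N^\ell_{\boldsymbol\alpha}(\sigma)
\end{equation}
with coefficients independent of $n$. Its range is the largest diameter of its clusters.

Off the lattice, the atom of site $x$ has a position $y(x)\in\R^3$. We impose $y(x+v)=y(x)+Fv$ for $v\in n\cL$, where the linear map $F:\R^2\to\R^3$ describes the cell. The energy of a supercell is
\begin{equation}
E(\sigma,y)=\sum_{x\in\cS/n\cL}\bigl[V_x(\sigma,y)+U(\delta_x(y))\bigr],\qquad \delta_x(y)=\inf_{x'\ne x}|y(x')-y(x)|.
\end{equation}
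The optional term $U\ge0$ penalizes overlap between any two atoms, however far apart their sites are. It is Lipschitz, nonincreasing, and zero on $[\rho,\infty)$ for some $\rho$.

A relaxed energy can only be attached to $\sigma$ if the atoms keep their lattice identities. We consider two ways to enforce this.
\begin{itemize}
\item \emph{Tethered sheets}, in the spirit of Ref.~\cite{kkn}. The map $y$ is $K$-Lipschitz for a fixed $K>1$, so no distance is stretched by more than a factor $K$. The sheet may buckle, roll or fold freely.
\item \emph{Rippled sheets}. The displacement $y(x)-x$ is $s$-Lipschitz for a fixed $s\in(0,1)$, and we set $U=0$. Such a sheet cannot intersect itself.
\end{itemize}
Arrangements in the chosen class are called admissible. Our assumptions on the site energies are:
\begin{itemize}
\item[(V1)] $V_x$ depends only on $\sigma$ and $y$ at sites within a distance $r_0$ of $x$, and is Lipschitz in admissible $y$.
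\item[(V2)] $V_x(\sigma,Wy+c)=V_x(\sigma,y)$ for all $W\in\SO(3)$ and $c\in\R^3$.
\item[(V3)] $V_{\gamma x}(\sigma\circ\gamma^{-1},\gamma\circ y\circ\gamma^{-1})=V_x(\sigma,y)$ for every isometry $\gamma$ preserving $\cS$.
\end{itemize}
In particular, $V_x$ is bounded on admissible arrangements. On rippled sheets, atoms that are close in space are also close on the lattice. Any smooth, isometry-invariant potential with a finite receptive field, including a multilayer MACE model, therefore satisfies (V1)--(V3) there.

The quantity to be expanded is the free energy per unit cell, with the cell relaxed:
\begin{equation}\label{eq:g}
g_n(\sigma)=\frac1{n^2}\inf_F\left[-T\log\int e^{-E(\sigma,y)/T}\,dy\right].
\end{equation}
The integral runs over admissible positions of the atoms of one supercell. Translations are removed by confining one atom to the ball of unit volume about the origin. At $T=0$ we set $g_n(\sigma)=n^{-2}\inf_{F,y}E(\sigma,y)$, the relaxed energy. For rippled sheets we write $g_n^{(s)}$.

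We fix $T_0$ and take $0\le T\le T_0$. Positive constants $c$, $C$, $R_0$, and those implicit in $O(\cdot)$, may depend on the crystal, the potential, $K$ or $s$, and $T_0$. They never depend on $\sigma$, $n$, $R$ or $T$.

\section{Methods}\label{sec:methods}

We obtain the interaction coefficients from finite flakes with free edges. For a finite set $Y\subset\cS$, let $Y^\circ$ consist of the sites whose $r_0$-neighborhood in $\cS$ lies in $Y$, and put
\begin{equation}
E_Y(\sigma,y)=\sum_{x\in Y^\circ}V_x(\sigma,y)+\sum_{x\in Y}U(\delta^Y_x(y)),
\end{equation}
where $\delta_x^Y$ is the distance to the nearest other atom of $Y$. For an integer $R$, let $P=[0,R)a_1+[0,R)a_2$, and let the flake $B$ be the set of sites with $\bar x\in P$. Its free energy is
\begin{equation}
G(\sigma,B)=-T\log\int e^{-E_B(\sigma,y)/T}\,dy,
\end{equation}
where $y:B\to\R^3$ is admissible and one atom is confined as before. At $T=0$ we take the minimum of $E_B$. Our surrogate is the moving average
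\begin{equation}\label{eq:H0}
H^0_R(\sigma)=\frac1{n^2R^2}\sum_{v\in\cL/n\cL}G(\sigma,B+v),
\end{equation}
further averaged over the point symmetries of the crystal. We call the result $H_R$. In Sec.~\ref{sec:full} we check that it is a TCE Hamiltonian with a single topological label, of range $O(R)$ and body order $O(R^2)$.

The proofs use three published results.

\emph{Kirszbraun's theorem} \cite{kirszbraun}. A Lipschitz map from a subset of $\R^3$ to $\R^3$ extends to $\R^3$ with the same Lipschitz constant.

\emph{Dorronsoro's theorem} \cite{dorronsoro}, in the form of Ref.~\cite[Theorem 1.1]{orponen}, after a linear change of variables. Let $f:\R^2\to\R^3$ be Lipschitz. Let $Q$ run over the dyadic subparallelograms of $P$, those of generation $j$ having side $b(Q)=2^{-j}R$. Then
\begin{equation}\label{eq:dor}
\sum_Q\frac1{b(Q)^2}\inf_{A\text{ affine}}\int_Q|f-A|^2\le CR^2,
\end{equation}
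with $C$ depending only on $a_1$, $a_2$ and the Lipschitz constant.

\emph{Geometric rigidity} \cite[Theorem 3.1]{fjm}. Let $Q\subset\R^d$ be a bounded Lipschitz domain, $d\ge2$. For every $f\in H^1(Q;\R^d)$ there is $W\in\SO(d)$ with $\int_Q|\nabla f-W|^2\le C_Q\int_Q\dist^2(\nabla f,\SO(d))$. The constant is unchanged by translating or dilating $Q$.

\section{Results}

Our main result is that the cluster expansion of a free-standing monolayer converges uniformly. We outline the proof in Sec.~\ref{sec:outline} and give it in full in Sec.~\ref{sec:full}.

\begin{theorem}\label{thm:main}
Consider tethered sheets with any potential satisfying (V1)--(V3). For all $R\ge R_0$, all $n\ge R^2$, all $T\in[0,T_0]$ and every $n$-periodic configuration $\sigma$,
\begin{equation}
|g_n(\sigma)-H_R(\sigma)|\le\epsilon_R,\qquad \epsilon_R=\frac{C}{(\log R)^{1/14}}.
\end{equation}
\end{theorem}

There is no restriction on the size mismatch, the number of species or the number of local minima of the potential. The two faces of the sheet may have different compositions, so spontaneous curvature is included.

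Theorem~\ref{thm:main} has three direct consequences. First, two configurations with the same TCE feature vector for the label of $B$ have free energies within $2\epsilon_R$, whatever their long-range order. This feature vector does not depend on the potential.

Second, for $T>0$ and any nonempty set $\Omega$ of $n$-periodic configurations, such as those of a given composition,
\begin{equation}
\left|\frac T{n^2}\log\sum_{\sigma\in\Omega}e^{-n^2g_n(\sigma)/T}-\frac T{n^2}\log\sum_{\sigma\in\Omega}e^{-n^2H_R(\sigma)/T}\right|\le\epsilon_R.
\end{equation}
An on-lattice model thus gives the combined configurational and vibrational free energy to any accuracy.

Third, the limiting free energy of a finite-range lattice model exists and is convex in the composition \cite{ruelle}, and these properties pass to uniform limits. The common-tangent construction therefore holds for coherent monolayers, although it fails for coherent bulk solids \cite{cl}.

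The same construction works for sheets that stay close to a plane, at the price of enlarging the allowed tilt.

\begin{theorem}\label{thm:ripple}
Let $0<s<1/25$ and $s'=5\sqrt s$. Assume (V1)--(V3) on rippled sheets with parameter $s'$, and build $H_R$ from rippled flakes with parameter $s$. Then, for $R$, $n$, $T$ and $\sigma$ as in Theorem~\ref{thm:main},
\begin{equation}
g_n^{(s')}(\sigma)-\epsilon_R\le H_R(\sigma)\le g_n^{(s)}(\sigma)+\epsilon_R.
\end{equation}
\end{theorem}

For a MACE potential, the error that survives as $R\to\infty$ is thus at most $g_n^{(s)}-g_n^{(s')}$, the free energy released by loosening the constraint. Where the constraint has no effect on the free energy, the expansion converges.

For a sheet made of a single atomic plane, it is natural for $V$ to be invariant under reflections as well. In this case we can determine the rate (Sec.~\ref{sec:mirror}).

\begin{theorem}\label{thm:sharp}
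Consider tethered sheets with $T=0$ and $U=0$, and suppose that (V2) holds for all $W\in\mathrm O(3)$. Then Theorem~\ref{thm:main} holds with $\epsilon_R=CR^{-1/2}$. The exponent is optimal: for one such potential, every TCE Hamiltonian $H$ of range at most $R$, with $R\ge1$, satisfies
\begin{equation}
\limsup_{n\to\infty}\max_\sigma|g_n(\sigma)-H(\sigma)|\ge cR^{-1/2}.
\end{equation}
\end{theorem}

Finally, we remove the extra dimension. Let $\cS=\cL$ be a lattice in $\R^d$, and let $y$ take values in $\R^d$. Here $d=3$ describes a bulk alloy and $d=2$ a sheet forced to stay flat. All definitions carry over, with $n^d$ in place of $n^2$. Let $\hat y$ be the piecewise affine interpolant of $y$ on a periodic triangulation of the unit cells $Q_x$. We call two species $\rA,\rB$ \emph{mismatched} if there are energies $e_\alpha$, positive stretches $\lambda_\rA\ne\lambda_\rB$ and a stiffness $k_0>0$ with two properties. The pure crystal of species $\alpha$ admits the arrangement $y(x)=\lambda_\alpha x$, with energy $e_\alpha$ per site. Also,
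\begin{equation}\label{eq:coercive}
V_x\ge e_\alpha+\frac{k_0}{|Q_x|}\int_{Q_x}\dist^2\bigl(\nabla\hat y,\lambda_\alpha\SO(d)\bigr)
\end{equation}
whenever all sites within $r_0$ of $x$ carry species $\alpha$.

\begin{theorem}\label{thm:bulk}
In this setting, suppose that two species are mismatched and $T=0$. Then every TCE Hamiltonian $H$, of any finite range and body order, satisfies
\begin{equation}
\limsup_{n\to\infty}\max_\sigma|g_n(\sigma)-H(\sigma)|\ge c_0k_0(\lambda_\rA-\lambda_\rB)^2,
\end{equation}
where $c_0>0$ depends only on the lattice.
\end{theorem}

The idea of testing on superlattices is due to Laks et al.\ \cite{laks}. The proof in Sec.~\ref{sec:bulk} adds that no nonlinear relaxation, including large rotations, can remove their strain.

\section{Discussion}

Relaxation alone does not prevent a cluster expansion from converging. The obstruction arises when neighboring regions, each relaxed separately, cannot be fitted together cheaply. In the bulk, fitting them costs an energy proportional to their volume. In a sheet, the cost per atom vanishes as the regions grow. Monolayers, the materials studied in Ref.~\cite{jmz}, are therefore a class for which a purely on-lattice surrogate can be made exact without a constituent-strain term.

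This also bears on the choice of training data. Theorem~\ref{thm:bulk} with $d=2$ shows that relaxing a mismatched monolayer only within its plane produces a target that no finite-range expansion can fit uniformly. Small periodic cells suppress long-wavelength buckling, so they need not represent large ones. Eq.~\eqref{eq:H0} identifies data that do suffice, namely the free energies of finite flakes.

The main limitation is quantitative. The rate in Theorem~\ref{thm:main} is slow, and we do not know whether a power law holds without reflection invariance. Reflecting part of a TMD would exchange its two chalcogen planes, so a faithful bonded model of a TMD falls under Theorem~\ref{thm:main} rather than Theorem~\ref{thm:sharp}. Our clusters are also large, and we make no claim about any particular few-body fit. The example in Theorem~\ref{thm:sharp} is artificial, and realistic potentials may converge faster.

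A second limitation concerns the model. We treat global equilibrium, whereas a numerical relaxation finds a local minimum. Tethered sheets pay a finite price for self-crossing, and their distant parts do not attract each other. Rippled sheets have neither defect, but for them we obtain only the two-sided bound. Substrates and applied tension break (V2) and are not covered.

\section{Conclusions}

In this work, we prove that the relaxed energy and the vibrational free energy of a free-standing tethered monolayer alloy are uniform limits of tensor cluster expansions, whereas the relaxed energy of a mismatched bulk alloy is not. For reflection-invariant potentials at zero temperature, the worst-case error at range $R$ is of order $R^{-1/2}$. Together with the inclusion proved in Ref.~\cite{jmz}, this connects on-lattice and off-lattice models of monolayers in both directions.

\appendix
\section{Appendix}

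\subsection{Outline of proof}\label{sec:outline}

Cutting a supercell into flakes changes only $O(R)$ bonded terms per flake and removes constraints. This gives $g_n\ge H_R^0-O(1/R)$.

For the opposite inequality, we must join independently relaxed flakes, of unknown shapes, into a periodic sheet. Dorronsoro's theorem supplies a scale at which a flake is nearly affine in most places. We pleat each nearly affine piece in two directions, so that all pieces acquire the same overall shape. Between creases the atoms are moved rigidly, which preserves their energy and entropy.

Atoms near a crease, or far from their affine approximation, are discarded and then reinserted by Kirszbraun's theorem. They form a vanishing fraction of the sheet, so bounded site energies suffice to control them. The pleated sheet is only a trial state, and we do not claim that the equilibrium sheet resembles it.

\subsection{Full proof}\label{sec:full}

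We prove Theorems~\ref{thm:main} and~\ref{thm:ripple} together, with the following parameters:
\[
\begin{array}{l|ccccc}
 & J&\kappa&\kappa_1&\kappa'&\mu\\ \hline
\text{tethered}&0&K&K&K&0\\
\text{rippled}&1&s&4\sqrt s+3s&5\sqrt s&1-s
\end{array}
\]
A flake is admissible when $y(x)-Jx$ is $\kappa$-Lipschitz. We will build periodic sheets $z$ for which $z(x)-Jx$ is $\kappa'$-Lipschitz. Throughout, $R$ is large, $n\ge R^2$, and
\begin{equation}
\eta=(\log R)^{-1/13},\qquad t=\log R.
\end{equation}
Fix $v_0\in\cL$ in the first supercell, let $k=\lfloor n/R\rfloor$, and let $\cV=\{v_0+R(j_1a_1+j_2a_2):0\le j_1,j_2<k\}$. The flakes $B+v$, $v\in\cV$, fill a supercell except for $O(nR)$ leftover sites.

\subsubsection*{Step 1: Cutting}

First, $|G(\sigma,B)|\le CR^2$. Indeed, $|E_B|\le CR^2$. Integrating along a spanning tree of short bonds bounds the volume of admissible arrangements by $C^{R^2}$. Small independent displacements from the reference positions give a volume of at least $c^{R^2}$. Since $n^2-k^2R^2\le2nR$, it follows that
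\begin{equation}\label{eq:avg}
\text{the mean over $v_0$ of }\ \frac1{n^2}\sum_{v\in\cV}G(\sigma,B+v)\ \text{ is }\ H_R^0(\sigma)+O(1/R).
\end{equation}

Now let $y$ be periodic and admissible with constant $\kappa$, for any $F$. Its restriction to each flake is admissible. As $U$ is nonnegative and nonincreasing,
\[
E(\sigma,y)\ge\sum_{v\in\cV}E_{B+v}(\sigma,y)-Cn^2/R.
\]
Join the flakes and the leftover sites by a spanning tree of $O(n^2/R)$ bonds of bounded reference length. Use as variables the relative positions within each flake, these bond vectors, and the position of the confined atom. The Jacobian is one, and each bond vector lies in a bounded ball. The integral in Eq.~\eqref{eq:g} is therefore at most $e^{C(1+1/T)n^2/R}\prod_v e^{-G(\sigma,B+v)/T}$. By Eq.~\eqref{eq:avg},
\begin{equation}\label{eq:lower}
g_n(\sigma)\ge H_R^0(\sigma)-C/R,
\end{equation}
where $g_n$ refers to the class with constant $\kappa$. At $T=0$ the energy inequality alone gives this.

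\subsubsection*{Step 2: Fixing the shape of a flake}

Steps 2--5 are carried out separately for each flake, which we denote by $B$. If $T=0$, let $y_0$ minimize $E_B$ and put $\cC=\{y_0\}$.

If $T>0$, record $y$ on a grid of sites of spacing about $ct$, rounding each position to precision $ct$. Given the value at a neighboring grid site, each value has $O(1)$ possibilities, so there are at most $e^{CR^2/t^2}$ records. For small $c$, two arrangements with the same record differ by at most $t$ at every site. Hence there is an admissible $y_0$ such that the compact set $\cC=\{y\text{ admissible}:\|y-y_0\|_\infty\le t\}$ satisfies
\begin{equation}\label{eq:class}
\int_\cC e^{-E_B/T}\,dy\ge e^{-G(\sigma,B)/T-CR^2/t^2}.
\end{equation}
All choices below depend on $y_0$, and not on the particular $y\in\cC$.

\subsubsection*{Step 3: Finding a flat scale}

Extend $y_0$ to $\R^3$ so that $y_0(x)-Jx$ remains $\kappa$-Lipschitz, and let $f$ be its restriction to the horizontal plane. At least $c\log R$ dyadic generations have side $b\in[R^{9/10},R]$. By Eq.~\eqref{eq:dor}, one of them has affine maps $A_Q$ with
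\begin{equation}\label{eq:flat}
\sum_Q\int_Q|f-A_Q|^2\le C\eta^{13}b^2R^2.
\end{equation}
From now on $Q$ runs over this generation.

We may assume that the linear part $L$ of $A_Q$ satisfies $\|L-J\|\le\kappa$ on horizontal vectors. To see this, let $\beta^2$ be the mean of $|f-A_Q|^2$ on $Q$. For a horizontal unit vector $u$, average $f(\xi+cbu)-f(\xi)$ over $\xi$ in the concentric copy of $Q$ of half the size. This gives $|(L-J)u|\le\kappa+C\beta/b$. If necessary, multiply $L-J$ by a scalar to reduce its norm to $\kappa$, keeping $A_Q$ fixed at the center. This changes $A_Q$ by at most $C\beta$ on $Q$, so Eq.~\eqref{eq:flat} persists.

\subsubsection*{Step 4: Pleating an affine piece}

Set
\begin{equation}
p_2=\eta^2b,\qquad p_1=\eta^4b,\qquad\tau=\eta^6b\ge R^{0.89}.
\end{equation}
Fix $Q$ and take a singular value decomposition $Lu_i=\lambda_ie_i$, $i=1,2$. Here $u_1,u_2$ are horizontal and orthonormal, and $e_1,e_2$ are orthonormal. Let $u_3=u_1\times u_2$, and let $S\in\SO(3)$ send $e_i$ to $u_i$.

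Choose $\varphi_i\in[0,\pi/2]$ with $\lambda_i\cos\varphi_i=\mu$. For tethered sheets we take $\varphi_i=\pi/2$. For rippled sheets the choice is possible because $|\lambda_i-1|\le s$. Let $\Theta_i(\varphi)$ be the rotation that turns $u_i$ toward $u_3$ by the angle $\varphi$ and fixes $u_{3-i}$.

Let $\Delta_p(r)=\dist(r,2p\Z)$ be the triangle wave. For horizontal $\xi$, write $\xi_i=\xi\cdot u_i$ and $\omega_i=\Delta_{p_i}'(\xi_i)=\pm1$. The creases $\xi_i\in p_i\Z$ cut the plane into rectangles, on which we define
\begin{align}
W&=\Theta_2(\omega_2\varphi_2)\,\Theta_1(\omega_1\varphi_1)\,S\in\SO(3),\\
\psi(\xi)&=\mu\xi+\lambda_2\sin\varphi_2\,\Delta_{p_2}(\xi_2)\,u_3+\lambda_1\sin\varphi_1\,\Delta_{p_1}(\xi_1)\,\Theta_2(\omega_2\varphi_2)u_3.
\end{align}
Since $\Theta_2$ fixes $u_1$ and $\Theta_1$ fixes $u_2$, differentiation gives
\begin{align*}
\partial_1\psi&=\lambda_1\Theta_2(\omega_2\varphi_2)(\cos\varphi_1\,u_1+\omega_1\sin\varphi_1\,u_3)=WLu_1,\\
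\partial_2\psi&=\lambda_2(\cos\varphi_2\,u_2+\omega_2\sin\varphi_2\,u_3)=WLu_2.
\end{align*}
Thus $\nabla\psi=WL$ on each rectangle. The map $\psi$ is continuous across the fine creases $\xi_1\in p_1\Z$, and jumps by at most $Cp_1$ across the coarse creases $\xi_2\in p_2\Z$. It satisfies $|\psi(\xi)-\mu\xi|\le Cp_2$.

We also claim that
\begin{equation}\label{eq:tilt}
\|WL-J\|\le\kappa_1,\qquad Wy(x)-Jx\ \text{ is $\kappa_1$-Lipschitz for admissible }y.
\end{equation}
This is clear for tethered sheets. For rippled sheets, $1-\cos\varphi_i\le2s$, so $\|\Theta_i(\pm\varphi_i)-I\|\le2\sqrt s$. For a horizontal unit vector $u$,
\[
|S^{-1}u-u|\le|S^{-1}u-Lu|+|Lu-u|\le2s.
\]
Some such $u$ is perpendicular to the axis of $S$, so $\|S-I\|\le2s$. Hence $\|W-I\|\le4\sqrt s+2s$. Now write $Wy(x)-x=(W-I)x+W(y(x)-x)$, and likewise for $WL$, to obtain Eq.~\eqref{eq:tilt}.

\subsubsection*{Step 5: Moving the atoms}

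Discard a site $x$ with $\bar x\in Q$ in either of the following cases:
\begin{itemize}
\item[(i)] $\bar x$ is within $\eta R$ of $\partial P$, within $\eta b$ of $\partial Q$, or within $\eta p_i$ of a crease $\xi_i\in p_i\Z$, $i=1,2$.
\item[(ii)] $|f(\bar x)-A_Q(\bar x)|>\tau$.
\end{itemize}
Rule (i) removes $O(\eta R^2)$ sites. Around each further site removed by (ii) there is a unit disc in $Q$ on which $|f-A_Q|>\tau/2$. These discs have bounded overlap. By Eq.~\eqref{eq:flat}, their number is at most $C\eta^{13}b^2R^2/\tau^2=C\eta R^2$.

A \emph{tile} is the set of remaining sites over one rectangle of one $Q$. Because $\nabla\psi=WL$, the proper rigid motion
\[
\Gamma(q)=\psi(\xi)+W\bigl(q-A_Q(\xi)\bigr)
\]
does not depend on the point $\xi$ of the rectangle. For $y\in\cC$, set $z(x)=\Gamma(y(x))$ on the tile. Then
\begin{equation}\label{eq:near}
|z(x)-\psi(\bar x)|=|y(x)-A_Q(\bar x)|\le t+Ch+\tau\le2\tau.
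\end{equation}

For tethered sheets we make two corrections to avoid overlaps. First, add to each $\Gamma$ an independent vector, uniform in the ball of radius $\tau$. Call two sites in different tiles a collision if the images of their $y_0$-positions are within $2t+2\rho$. The expected number of collisions is at most $CR^4t^3/\tau^3\le\eta R^2$. Fix a choice with at most this many, and discard the sites involved. For every $y\in\cC$, different tiles of the flake now have images at least $2\rho$ apart.

Second, since $\mu=0$, the whole image of a flake lies within $C\eta^2R$ of the origin. Translate the image of $B+v$ by $\mu_*v$, where $\mu_*=C_1\eta^2$. For a large fixed $C_1$, disjoint flakes then have images at least $2\rho$ apart. For rippled sheets we make neither correction and put $\mu_*=\mu$.

In both cases, extend $z$ to the periodic copies of the retained sites by $z(x+v)=z(x)+\mu_*v$, $v\in n\cL$. Including the leftover sites, $O(\eta n^2)$ sites per supercell have been discarded. On each flake, for a constant vector $c_B$,
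\begin{equation}\label{eq:three}
z(x)=c_B+\psi(\bar x)+O(\tau)=c_B+\mu\bar x+O(\eta^2b)=\mu_*\bar x+O(\eta^2R).
\end{equation}

\subsubsection*{Step 6: Restoring admissibility}

Put $\zeta(x)=z(x)-Jx$. We claim that retained sites $x,x'$ at distance $r$ satisfy
\begin{equation}\label{eq:lip}
|\zeta(x)-\zeta(x')|\le(\kappa_1+C\eta)r.
\end{equation}
Within a tile this is Eq.~\eqref{eq:tilt}. Otherwise we use Eq.~\eqref{eq:three}, together with $|x-\bar x|\le h\le\tau$, in four cases.
\begin{itemize}
\item The sites lie over the same $Q$ and only fine creases separate them. Then $r\ge\eta p_1=\tau/\eta$. The map $\psi(\xi)-J\xi$ is $\kappa_1$-Lipschitz on the segment from $\bar x$ to $\bar x'$, and the remaining error is $O(\tau)=O(\eta r)$.
\item They lie over the same $Q$ and a coarse crease separates them. Then $r\ge\eta p_2=p_1/\eta$. The same argument applies, and the jumps add at most $Cp_1(1+r/p_2)=O(\eta r)$.
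\item They lie over different $Q$ in one flake. Then $r\ge\eta b$, and the difference is at most $|\mu-J|r+C\eta^2b$.
\item They lie in different flakes. Then $r\ge\eta R$, and the difference is at most $|\mu_*-J|r+C\eta^2R$.
\end{itemize}
Both $|\mu-J|$ and $|\mu_*-J|$ are at most $\kappa_1$, so Eq.~\eqref{eq:lip} follows.

For tethered sheets, now multiply $z$ and $\mu_*$ by $1-C_2\eta$, with $C_2$ large and fixed. For rippled sheets, note that $\kappa_1<\kappa'$. In either case, $\zeta$ is $(\kappa'-\eta)$-Lipschitz on the retained sites for large $R$.

Extend $\zeta$ to all sites by Kirszbraun's theorem. For each $v\in n\cL$, the map $x\mapsto\zeta(x+v)-(\mu_*-J)v$ extends the same data with the same constant, so these maps are pointwise bounded. Average them over growing boxes of $v$ and pass to a pointwise convergent subsequence. The limit is an extension with the required periodicity.

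Finally, each discarded atom may be moved independently by up to $c\eta$, along with its periodic copies. This raises the Lipschitz constant by at most $\eta$. Thus each discarded atom has an available volume of at least $c\eta^3$, and all the resulting sheets are admissible with constant $\kappa'$ and cell $Fv=\mu_*v$.

\subsubsection*{Step 7: Energy and entropy}

Let $Y_v$ be the retained part of the flake $B+v$, and let $y_v$ be any element of its set $\cC$. Every admissible periodic completion $z$ satisfies
\begin{equation}\label{eq:energy}
E(\sigma,z)\le\sum_{v\in\cV}E_{Y_v}(\sigma,y_v)+C\eta n^2.
\end{equation}
For the bonded terms, the $r_0$-neighborhood of a site in $Y_v^\circ$ lies in one tile, because tiles are at least $\eta p_1$ apart. There $z$ is a proper rigid image of $y_v$, up to the factor $1-C_2\eta$. By (V1) and (V2), $V_x$ changes by $O(\eta)$. The other $O(\eta n^2)$ sites contribute $O(1)$ each.

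For the overlap terms, first ignore the discarded atoms. A retained atom $x\in Y_v$ is at distance at least $\rho$ from other tiles, and at least $(1-C_2\eta)\delta_x^{Y_v}(y_v)$ from the rest of its own tile. Its penalty is therefore at most $U(\delta_x^{Y_v}(y_v))+C\eta$. This can increase only if some discarded atom is strictly closer to it than every other retained atom. Two retained atoms affected in this way by the same discarded atom subtend an angle greater than $60^\circ$ there. Each discarded atom thus affects $O(1)$ retained atoms. Since $U$ is bounded, Eq.~\eqref{eq:energy} follows.

Removing atoms cannot raise the overlap penalty, so we also have
\begin{equation}\label{eq:remove}
E_{Y_v}(\sigma,y_v)\le E_{B+v}(\sigma,y_v)+C\eta R^2.
\end{equation}
At $T=0$, these two inequalities give $n^2g_n\le\sum_vG(\sigma,B+v)+C\eta n^2$.

For $T>0$, let $\cC_v$ be the projection of the flake's set $\cC$ onto the retained coordinates. Each discarded atom ranges over a volume of at most $Ct^3$ in $\cC$. By Eqs.~\eqref{eq:class} and~\eqref{eq:remove},
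\[
\int_{\cC_v}e^{-E_{Y_v}/T}\ge\exp\left[-\frac{G(\sigma,B+v)+C\eta R^2}{T}-C\eta R^2\log t\right].
\]
The map from $\prod_v\cC_v$ to the retained coordinates of $z$ is affine and injective, with Jacobian at least $e^{-C\eta n^2}$. By Step 6, each point of its image has admissible completions of volume at least $(c\eta^3)^{C\eta n^2}$. All these sheets have one supercell within $Cn$ of the origin. By translation invariance, confining one atom to a unit volume therefore costs a factor of at most $Cn^3$.

Fubini's theorem and Eq.~\eqref{eq:energy} now give
\[
n^2g_n(\sigma)\le\sum_{v\in\cV}G(\sigma,B+v)+C\eta n^2\log(t/\eta)+C\log n.
\]
Averaging over $v_0$ with Eq.~\eqref{eq:avg}, we obtain, for all $T\in[0,T_0]$,
\begin{equation}\label{eq:upper}
g_n(\sigma)\le H_R^0(\sigma)+C\eta\log\log R\le H_R^0(\sigma)+C(\log R)^{-1/14},
\end{equation}
where $g_n$ refers to the class with constant $\kappa'$.

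\subsubsection*{Step 8: Passing to TCE counts}

Let $\cG$ be the symmetry group of $\cS$, viewed as a group of permutations of the sites. Averaging Eq.~\eqref{eq:H0} over the finite group $\cG/\cL$ gives
\begin{equation}\label{eq:HR}
H_R(\sigma)=\frac1{n^2R^2|\cG/\cL|}\sum_{\gamma\in\cG/n\cL}G(\sigma\circ\gamma,B).
\end{equation}
By (V3), $g_n(\sigma\circ\gamma)=g_n(\sigma)$, so Eqs.~\eqref{eq:lower} and~\eqref{eq:upper} also hold for $H_R$.

Order the sites of $B$ and let $\ell$ be their label. We claim that the tuples with label $\ell$ are exactly the tuples $\gamma(B)$, $\gamma\in\cG$, each occurring once. Any such tuple is $\gamma(B)$ for some isometry $\gamma$ of $\R^3$. Let $q$ be the number of sites per unit cell, and take $R>q!$. For a site $x$ in the first unit cell, two of the sites $\gamma(x+ja_i)$, $0\le j\le q$, differ by a lattice vector. The linear part of $\gamma$ therefore maps $q!\cL$ into $\cL$. Since $B+q!\cL=\cS$, it follows that $\gamma\cS\subset\cS$. These two sets have a common lattice of periods and the same density, so they are equal. Finally, $B$ and $\cS$ have the same affine span, so the tuple determines $\gamma$ on $\cS$.

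Eq.~\eqref{eq:HR} is thus the TCE Hamiltonian with the single label $\ell$ and coefficients
\[
\varepsilon^\ell_{\boldsymbol\alpha}=\frac{G(\boldsymbol\alpha,B)}{R^2|\cG/\cL|}.
\]
This proves Theorems~\ref{thm:main} and~\ref{thm:ripple}. \qed

\subsection{Reflection-invariant potentials}\label{sec:mirror}

Below we prove the two halves of Theorem~\ref{thm:sharp}.

\subsubsection{Upper bound}

Steps 1 and 8 are unchanged. In place of pleats we use mirror folds, as in Pogorelov's theory of shells \cite{pogorelov}. Let $y$ minimize the energy of a flake, put $p=\sqrt R$, and define
\[
z_i(x)=\Delta_p\bigl(y_i(x)+\theta_i\bigr),\qquad i=1,2,3,
\]
with $\theta$ uniform in $[0,2p]^3$. Then $z$ is $K$-Lipschitz and takes values in $[0,p]^3$.

The image of an $r_0$-neighborhood has diameter at most $2Kr_0$, so it meets a folding plane with probability $O(1/p)$. Otherwise it is moved isometrically and $V_x$ is unchanged. For some $\theta$, the energy of the flake therefore rises by at most $CR^2/p$.

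Do this for every flake, and discard the sites within $2p$ of a flake boundary. Retained sites of different flakes are at least $4p$ apart, while their images are at most $\sqrt3p$ apart. The retained data are thus $K$-Lipschitz, and periodic with $F=0$. Extend them as in Step 6. The total cost per cell is $O(1/p+p/R+R/n)=O(R^{-1/2})$, and Eq.~\eqref{eq:avg} finishes the argument.

\subsubsection{Lower bound}

Take $\cS=\Z\times2\Z\times\{0\}$, two species $\rA,\rB$, and $K=2$. Write $y(i,j)$ for the atom of site $(i,2j,0)$. Let $D_1,D_2$ be first differences in $i,j$, and let $D_{11}$ be the centered second difference in $i$. Define
\begin{equation}
V_x=|D_2y|+\begin{cases}\bigl||D_1y|-1\bigr|+|D_{11}y|&\sigma(x)=\rA,\\ |D_1y|&\sigma(x)=\rB,\end{cases}
\end{equation}
averaged over the forward and backward choices of first differences. This satisfies all hypotheses. When $\sigma$ is constant along rows, the total energy can be computed with forward differences alone. Both pure phases have $g_n=0$, attained by $y=(i,0,0)$ and $y=0$ respectively.

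For an integer $p$ and $M=p^2$, let $\sigma_M$ alternate $M$ rows of $\rA$ with $M$ rows of $\rB$. We claim that, when $2M$ divides $n$,
\begin{equation}\label{eq:stripes}
\frac1{8\sqrt M}\le g_n(\sigma_M)\le\frac{C_3}{\sqrt M}.
\end{equation}
For the upper bound, let $w(j)$ be the distance, in rows, from row $j$ to the nearest $\rB$ row. Take $y=(\min\{\Delta_p(i),w(j)\},0,0)$. This is $1$-Lipschitz, and only a fraction $O(1/p+p/M)$ of the sites have nonzero energy.

For the lower bound, let $y$ be any periodic arrangement, with energy $e$ per site. Write $\langle\cdot\rangle$ for the mean over $i$, and let $X(j)=\langle|y(i+p,j)-y(i,j)|\rangle/p$. The triangle inequality gives
\begin{align*}
X(j)&\ge1-\bigl\langle\bigl||D_1y|-1\bigr|\bigr\rangle-p\langle|D_{11}y|\rangle&&\text{on $\rA$ rows},\\
X(j)&\le\langle|D_1y|\rangle&&\text{on $\rB$ rows},\\
|X(j+1)-X(j)|&\le(2/p)\langle|D_2y|\rangle&&\text{on all rows}.
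\end{align*}
Compare each $\rA$ row $j$ with the $\rB$ row $j+M$, and average over the $\rA$ rows. This yields $1\le2pe+2e+4Me/p\le8pe$, proving Eq.~\eqref{eq:stripes}.

Now let $H$ have range at most $R$, with values $H_\rA,H_\rB$ on the pure phases. For $M>R$, a cluster crosses at most one interface. Hence $H(\sigma_M)=\frac12(H_\rA+H_\rB)+\chi/M$, with $\chi$ independent of $M$ and $n$.

Choose a square $M\in(R,4R]$ and a fixed square $q\ge\max\{1,(16C_3)^2\}$. Let $2qM$ divide $n$, and put $\epsilon=\max_\sigma|g_n-H|$. The pure phases give $|H_\rA|,|H_\rB|\le\epsilon$, and $\sigma_M$ then gives $|\chi|/M\le C_3/\sqrt M+2\epsilon$. Applying Eq.~\eqref{eq:stripes} to $\sigma_{qM}$,
\[
\frac1{8\sqrt{qM}}\le2\epsilon+\frac{|\chi|}{qM}\le4\epsilon+\frac1{16\sqrt{qM}}.
\]
Therefore $\epsilon\ge1/(128\sqrt{qR})$. \qed

\subsection{Bulk alloys}\label{sec:bulk}

Here we prove Theorem~\ref{thm:bulk}. Let $n=2M$, and let $\sigma_M$ alternate slabs of $M$ layers of $\rA$ and of $\rB$, stacked along the basis vector $a_d$. Divide the slabs into blocks of $M^d$ unit cells. Pair each $\rA$ block $Q_\rA$ with the $\rB$ block $Q_\rB$ above it, and call their common face $\Sigma$.

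For admissible $y$, let $D_\alpha$ be the mean of $\dist^2(\nabla\hat y,\lambda_\alpha\SO(d))$ over $Q_\alpha$. Apply geometric rigidity to $\hat y/\lambda_\alpha$, followed by the Poincar\'e and trace inequalities. This gives rotations $W_\alpha$ and vectors $c_\alpha$ with
\[
\frac1{|\Sigma|}\int_\Sigma|\hat y(\xi)-\lambda_\alpha W_\alpha\xi-c_\alpha|^2\le C_4M^2D_\alpha,
\]
where $C_4$ depends only on the lattice.

Along $a_1$, the difference of the two affine maps has slope at least $|\lambda_\rA-\lambda_\rB|$. Its mean square on $\Sigma$ is therefore at least $|a_1|^2M^2(\lambda_\rA-\lambda_\rB)^2/12$. It follows that
\[
\tfrac12(D_\rA+D_\rB)\ge2c_0(\lambda_\rA-\lambda_\rB)^2,\qquad c_0=\frac{|a_1|^2}{96C_4}.
\]
Eq.~\eqref{eq:coercive} holds at all but a fraction $O(1/M)$ of the sites, and both of its sides are bounded at the others. Since $U\ge0$, summing gives
\[
g_n(\sigma_M)\ge\tfrac12(e_\rA+e_\rB)+2c_0k_0(\lambda_\rA-\lambda_\rB)^2-C/M.
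\]
The pure phases have $g_n=e_\alpha$. For any fixed $H$ of finite range, $H(\sigma_M)\to\frac12(H_\rA+H_\rB)$ as $M\to\infty$. Hence $H$ errs by at least $c_0k_0(\lambda_\rA-\lambda_\rB)^2-o(1)$ on $\sigma_M$ or on one of the pure phases. \qed

\end{document}
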